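# Bridge Thresholds for Diamond Entanglement Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the middle edge, or bridge, of a four-vertex diamond network must be for its one-shot capacities to reach the min-cut. Let the two paths from source to sink have dimensions $(n,n+1)$ and $(n+1,n)$. The tensor network needs only a bridge of dimension $2$. We show that no fixed dimension serves the quantum repeater network: dimension $\Omega((\log n)^{1/4})$ is necessary for almost all $n$, and $O((\log n)^{1/2})$ is sufficient for all $n$. Classical network coding needs $\Omega(\log n/\log\log n)$. The quantum lower bound comes from an analogue of Dehn's theorem on rectangles. If the cuts at the source and the sink of a diamond are both minimum cuts, then a bridge of dimension $w$ lets the repeater network reach the min-cut for at most $2^{O(w^4)}$ ratios of the dimensions along a path.

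## I. Introduction

In an entanglement network with unequal edge dimensions, a node may receive more than it can forward, and it must pass the excess to a neighbor. The smallest network where this happens is the diamond studied by Cui, Ji, Yu and Zeng [1].

**Definition 1.** The *diamond* $\mathcal N=(a,b,c,d;w)$ has a source $s$, a sink $t$ and two nodes $n_1,n_2$. The edges $sn_1,sn_2,n_1t,n_2t$ have dimensions $a,b,c,d$, and the *bridge* $n_1n_2$ has dimension $w\ge2$. The diamond is *balanced* if $ab=cd$ and its *ratio* $\lambda=c/a=b/d$ lies in $[1,w]$. We then write $D=ab$.

The four cuts of a balanced diamond have values $D$, $D$, $w\lambda D$ and $wD/\lambda$. Hence its min-cut is $\operatorname{MC}(\mathcal N)=D$.

**Definition 2.** The three one-shot capacities are as follows.

- Let each edge carry a maximally entangled state of its dimension. Then $\mathcal Q_1(\mathcal N)$ is the largest dimension of a maximally entangled state that can be created with certainty between $s$ and $t$ by local operations and classical communication (LOCC).
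- $\mathcal R_1(\mathcal N)$ is the largest rank of an operator
$$T=\sum_{i=1}^wA_i\otimes B_i,\qquad A_i:\mathbb C^a\to\mathbb C^c,\quad B_i:\mathbb C^b\to\mathbb C^d.\tag{1}$$
This is the quantum max-flow of [2].
- $\mathcal C_1(\mathcal N)$ is the largest number of classical messages that can be sent without error. The source sends a symbol to each node, the nodes run a deterministic two-way protocol with at most $w$ transcripts, and each node sends a symbol to the sink. The alphabet sizes are $a,b,c,d$.

The last definition includes all the ways of orienting and splitting the bridge used in [1]. The running example of that paper has outer dimensions $(2,3,3,2)$, and we extend it to a family.

**Definition 3.** For $n\ge2$ let $\mathcal N_{n,w}=(n,n+1,n+1,n;w)$. The *thresholds* $w_{\mathcal R}(n)$, $w_{\mathcal Q}(n)$ and $w_{\mathcal C}(n)$ are the least $w\ge2$ for which the corresponding capacity equals $n(n+1)$.

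The net flow over the bridge is only $\log(1+1/n)$ qubits, where all logarithms are to base 2. It is natural to ask whether a fixed bridge is enough.

For tensor networks it is. Gesmundo, Lysikov and Steffan [3] computed $\mathcal R_1$ for a wide range of diamonds. Their results give $w_{\mathcal R}(n)=2$, and also $\mathcal R_1=\operatorname{MC}$ for all balanced diamonds with $\lambda\le2$ and $w\ge3$. For repeater networks, Yu [4] showed that teleportation reaches the min-cut after all edge dimensions are multiplied by a suitable integer, which depends on the network. Neither result limits what LOCC can do with a small bridge.

This work proves the bounds on $w_{\mathcal Q}$ and $w_{\mathcal C}$ in the following table.

| Network | Threshold |
|---|---|
| tensor | $2$ |
| quantum repeater | $O((\log n)^{1/2})$ for all $n$; $\Omega((\log n)^{1/4})$ for almost all $n$ |
| classical | $\Omega(\log n/\log\log n)$ for all $n$ |

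Here "almost all" refers to a set of density one. For such $n$ the bridge of the repeater network must hold $\Theta(\log\log n)$ ebits.

The closest classical results concern tilings. Dehn [5] proved that a rectangle tiled by finitely many squares has a rational aspect ratio, and Kenyon [6] determined the order of the number of squares needed. We find that an obstruction of this kind holds for arbitrary quantum protocols, although interference saves almost a square root.

## II. The min-cut and bipartite unitaries

We first express the problem in terms of operators. The operator Schmidt rank $\operatorname{Sch}(T)$ is the least number of terms in an expression of the form (1). Its possible values are known for unitaries that preserve the local dimensions [7], but our unitaries change them.

We write $\|\cdot\|_p$ for the Schatten (quasi-)norms. For a balanced diamond, let $F(\mathcal N)$ be the supremum of $\langle\Phi|\rho|\Phi\rangle$ over the outputs $\rho$ of LOCC protocols, where $\Phi$ is maximally entangled of dimension $D$. Notice that $F\ge\mathcal Q_1/D$. Put
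$$f(\mathcal N)=\max_{T\ne0,\ \operatorname{Sch}(T)\le w}\frac{\|T\|_1^2}{D\|T\|_2^2}.$$

**Theorem 4.** *Every balanced diamond satisfies $f\le F\le f^{1/3}$. Moreover, $\mathcal Q_1=\operatorname{MC}$ if and only if there is a unitary $U:\mathbb C^a\otimes\mathbb C^b\to\mathbb C^c\otimes\mathbb C^d$ with $\operatorname{Sch}(U)\le w$.*

*Proof.* View $T/\|T\|_2$ as a state of four registers of dimensions $a,b,c,d$. Node $n_1$ prepares it. The registers meant for $n_2$ are supported on at most $w$ dimensions, so they can be teleported over the bridge. The nodes then teleport the four registers along the outer edges.

The source and the sink now share a state whose Schmidt coefficients are the singular values of $T/\|T\|_2$. This gives $F\ge f$, and it gives $\mathcal Q_1=D$ when $T$ is unitary.

Conversely, an LOCC protocol has product Kraus operators $S_\mu\otimes\langle\alpha_\mu|\otimes\langle\beta_\mu|\otimes R_\mu$, where $S_\mu$ and $R_\mu$ are $D\times D$ matrices at $s$ and $t$. Contracting the two bras with the bridge state gives a matrix $T_\mu$ of the form (1). The output of branch $\mu$ has coefficient matrix $Z_\mu=R_\mu T_\mu S_\mu^{\mathsf T}/D$.

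Apply trace preservation first to the actual input, and then to the bridge state tensored with the identity on all other registers. This gives
$$\sum_\mu\|Z_\mu\|_2^2=1,\qquad \sum_\mu\|R_\mu\|_2^2\|T_\mu\|_2^2\|S_\mu\|_2^2=D^4 .$$
Hölder's inequality gives $\|Z_\mu\|_{1/2}\le\|R_\mu\|_2\|T_\mu\|_1\|S_\mu\|_2/D$, so $\sum_\mu\|Z_\mu\|_{1/2}^2\le fD^3$. It also gives $\|Z\|_1\le\|Z\|_{1/2}^{1/3}\|Z\|_2^{2/3}$. The fidelity is therefore at most
$$\frac1D\sum_\mu\|Z_\mu\|_1^2\le\frac1D\Big(\sum_\mu\|Z_\mu\|_{1/2}^2\Big)^{1/3}\Big(\sum_\mu\|Z_\mu\|_2^2\Big)^{2/3}\le f^{1/3}.$$
If $\mathcal Q_1=D$, then $f=1$, so a maximizer $T$ has $D$ equal singular values. ∎

We remark that the exact case of the converse is close to Gour's result that participation of the two end parties cannot increase their G-concurrence [8].

**Theorem 5.** *For all $n\ge2$ we have $\mathcal Q_1(\mathcal N_{n,2})<\mathcal R_1(\mathcal N_{n,2})=n(n+1)$. Also, $\mathcal Q_1(\mathcal N_{2,3})=6$.*

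*Proof.* The value of $\mathcal R_1$ is a special case of [3]. For a direct check, let $T|x,y\rangle=|x,y\rangle+|x+1,y-1\rangle$, with labels starting at $0$ and kets out of range omitted. On each block where $x+y$ is constant, $T$ is triangular with unit diagonal.

Suppose that $U=A_1\otimes B_1+A_2\otimes B_2$ is unitary. Since $b>d$, for every $z\in\mathbb C$ there is a unit vector $y$ with $B_2y=zB_1y$. Then
$$U(x\otimes y)=(A_1+zA_2)x\otimes B_1y,$$
so $(A_1+zA_2)^\dagger(A_1+zA_2)$ is scalar for every $z$. Hence every $A_i^\dagger A_j$ is scalar. The span of the $A_i$ thus has a basis of isometries with orthogonal ranges. These ranges fill $\mathbb C^c$, because $U$ is onto. So $n$ divides $n+1$, a contradiction.

For $n=2$, map $|x,y\rangle$ to $|x,y\rangle$ when $y<2$, and map $|x,2\rangle$ to $|2,x\rangle$. This permutation is a sum of three product operators, so Theorem 4 applies. ∎

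The value $\mathcal Q_1=5$ is reported in [1, Sec. III-B] for both $\mathcal N_{2,2}$ and $\mathcal N_{2,3}$, with the upper bound attributed to a computer search. Theorem 5 confirms the first upper bound and corrects the second.

## III. The gap between $\mathcal Q_1$ and $\mathcal R_1$

We show that whenever $\mathcal Q_1=\operatorname{MC}$, the ratio $\lambda$ is a critical value of a polynomial that depends only on $w$. Such a polynomial has finitely many critical values.

A related rigidity of dimension ratios appears in the index theorem for translation-invariant matrix product unitaries [9]. Our counting is closer to that of Fawzi and Safey El Din [10], who apply Bézout's theorem to the optimality conditions of semidefinite programs.

### A. A polynomial that depends only on the bridge

We begin by replacing a nearly optimal operator with one whose factors are controlled.

**Lemma 6.** *Suppose that a balanced diamond has $f\ge1-\delta$, where $0<\delta\le1$. Then some operator of the form (1) satisfies*
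$$\|A_i\|_4^4\le a,\qquad\|B_i\|_4^4\le b,\qquad\|T^\dagger T-I\|_2\le3w\delta^{1/4}\sqrt D .$$

*Proof.* Let $U$ be a unitary polar factor of a maximizer for $f$. The squared distance from $U$ to the line through that maximizer is $(1-f)D$. Take an operator Schmidt decomposition $U=\sum_i\sigma_iX_i\otimes Y_i$, normalized by $\|X_i\|_2^2=a$ and $\|Y_i\|_2^2=b$. By the Eckart–Young theorem, the sum $T_0$ of its $w$ largest terms satisfies $\|T_0-U\|_2^2\le\delta D$.

We have $b\sigma_iX_i=(\mathrm{id}\otimes\operatorname{tr})[(I\otimes Y_i^\dagger)U]$. The right side has operator norm at most $\|Y_i\|_1\le b$. Hence $A_i^0=\sqrt{\sigma_i}X_i$ satisfies
$$\|A_i^0\|_4^4\le\|\sigma_iX_i\|_\infty^2\|X_i\|_2^2\le a.$$
In the same way, $B_i^0=\sqrt{\sigma_i}Y_i$ satisfies $\|B_i^0\|_4^4\le b$.

Put $\kappa=\delta^{-1/4}$. The operator $\sum_{i\le w}A_i^{0\dagger}A_i^0$ has $2$-norm at most $w\sqrt a$. Let $\Pi_A$ be its spectral projection for $[0,\kappa]$, so that $\operatorname{tr}(I-\Pi_A)\le w^2a/\kappa^2$. Define $\Pi_B$ likewise, and let $\Pi=\Pi_A\otimes\Pi_B$.

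Take $A_i=A_i^0\Pi_A$ and $B_i=B_i^0\Pi_B$. The $4$-norms do not increase, and $T=T_0\Pi$ has $\|T\|_\infty\le w\kappa$. Finally,
$$T^\dagger T-I=T^\dagger(T_0-U)\Pi+\Pi(T_0-U)^\dagger U\Pi-(I-\Pi).$$
Its $2$-norm is at most $(w\kappa+1)\sqrt{\delta D}+w\sqrt{2D}/\kappa\le3w\delta^{1/4}\sqrt D$. ∎

Now consider complex square matrices indexed by $\{0\}\cup\{1,\dots,w\}^2$, with the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^\dagger Y$. Let $e$ be the matrix unit at position $(0,0)$. Define a linear map $\Gamma$ by
$$(\Gamma Y)_{0,0}=0,\quad(\Gamma Y)_{0,ij}=Y_{0,ji},\quad(\Gamma Y)_{ij,0}=Y_{ji,0},\quad(\Gamma Y)_{ij,kl}=Y_{ki,lj}.$$
It deletes one entry and permutes the others. Thus $\Gamma^*e=0$ and $\Gamma^*\Gamma Y=Y-Y_{0,0}e$. For three such matrices put
$$P_w(u,v,Y)=\langle e-u^\dagger u,\,Y\rangle+\langle v^\dagger v,\,e+\Gamma Y\rangle .$$
This is a cubic polynomial with bounded integer coefficients in $\nu=6(w^2+1)^2$ real variables.

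**Lemma 7.** *If a balanced diamond has $F\ge1-\varepsilon$, where $\varepsilon\ge0$, then some $x\in\mathbb R^\nu$ satisfies*
$$P_w(x)=\lambda,\qquad|x|\le3w^3,\qquad|\nabla P_w(x)|\le16w^3\varepsilon^{1/4}.$$

*Proof.* By compactness we may assume $\varepsilon>0$. Theorem 4 allows us to apply Lemma 6 with $\delta=\min(1,3\varepsilon)$. Set
$$\begin{aligned}E_0&=I_a,&E_{ij}&=A_i^\dagger A_j,&G_0&=-I_b,&G_{ij}&=B_i^\dagger B_j,\\E'_0&=I_c,&E'_{ij}&=A_iA_j^\dagger,&G'_0&=-I_d,&G'_{ij}&=B_iB_j^\dagger.\end{aligned}$$
Define positive semidefinite matrices
$$M_{\alpha,\beta}=\operatorname{tr}(E_\alpha^\dagger E_\beta)/a,\qquad N_{\alpha,\beta}=\operatorname{tr}(G_\beta^\dagger G_\alpha)/d.$$
Define $M',N'$ from the primed operators, with the same denominators. Cyclicity of the trace gives
$$M'=\lambda e+\Gamma M,\qquad N'=e+\Gamma N.\tag2$$
By Lemma 6 and Hölder's inequality, all four matrices have diagonal entries at most $\lambda\le w$. Their traces are therefore at most $2w^3$.

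Next, $T^\dagger T-I=\sum_\alpha E_\alpha\otimes G_\alpha$ and $TT^\dagger-I=\sum_\alpha E'_\alpha\otimes G'_\alpha$. These have equal $2$-norms because $T$ is square. Hence
$$\operatorname{tr}MN=\operatorname{tr}M'N'=\frac{\|T^\dagger T-I\|_2^2}{ad}\le9w^3\delta^{1/2}.\tag3$$

Take $x=(u,v,Y)=(\sqrt M,\sqrt{M'},N)$. Then $|x|^2\le4w^3+4w^6\le9w^6$. By (2) and $M_{0,0}=1$,
$$\nabla_YP_w=e-M+\Gamma^*M'=0.$$
Since $P_w$ is affine in $Y$, it follows that $P_w(x)=\langle M',e\rangle=\lambda$.

The other two gradients are $-2uN$ and $2vN'$. By (3),
$$|\nabla P_w(x)|^2\le4\|N\|_\infty\operatorname{tr}MN+4\|N'\|_\infty\operatorname{tr}M'N'\le144w^6\delta^{1/2}.$$
The claim follows from $12\cdot3^{1/4}<16$. ∎

### B. Counting the ratios

The next lemma is a form of Yomdin's quantitative Sard theorem [11]; see [12] for explicit bounds obtained from lengths of curves. We include a proof because the dependence on $\nu$ matters.

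**Lemma 8.** *Let $P$ be a cubic polynomial on $\mathbb R^\nu$, where $\nu\ge16$, and let $R,\gamma>0$. The set $\{P(x):|x|\le R,\ |\nabla P(x)|\le\gamma\}$ is covered by $8^\nu$ intervals of length $R\gamma$.*

*Proof.* On $\mathbb R^{\nu+1}$ let
$$h(x,z)=|x|^2/R^2+|\nabla P(x)|^2/\gamma^2+z^2.$$
Let $H$ be the level set of $h$ at a regular value in $(2,4)$. It is a compact smooth hypersurface on which $|x|\le2R$ and $|\nabla P|\le2\gamma$. Our set lies in $P(H)$.

By Milnor's bound [13], the zero set of a polynomial of degree at most $4$ in $\nu+1$ variables has at most $4\cdot7^\nu$ components. So $P(H)$ is a union of at most that many intervals. It remains to bound its measure.

Choose a regular value $\ell$ of the map $H\times\mathbb R^2\to\mathbb R^{\nu+1}$ given by $(p,\alpha,\beta)\mapsto\alpha\nabla h(p)+\beta\nabla P(p)$. Its preimage is a smooth curve $C\subset\mathbb R^{\nu+3}$. This curve is defined by $\nu+2$ equations of degree at most $4$ with independent differentials.

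Let $\tau\in P(H)$ be a regular value of $P|_H$. Maximize the linear form $\ell$ on $H\cap\{P=\tau\}$. Lagrange multipliers give a point of $C$ with $P=\tau$. Thus $P(C)$ contains almost all of $P(H)$.

For almost every $\theta$, the hyperplane $x_j=\theta$ meets $C$ transversally. By Bézout's theorem it does so in at most $4^{\nu+2}$ points. Hence $\int_C|dx_j|\le4R\cdot4^{\nu+2}$, and $P(H)$ has measure at most
$$\int_C|dP|\le2\gamma\sum_{j=1}^\nu\int_C|dx_j|\le128\,\nu\,4^\nu R\gamma .$$
So $4\cdot7^\nu+128\nu4^\nu\le8^\nu$ intervals suffice. ∎

**Theorem 9.** *Fix $w\ge2$ and $\varepsilon>0$. The ratios of all balanced diamonds with bridge $w$ and $F\ge1-\varepsilon$ lie in a union of $2^{30w^4}$ intervals of length $\varepsilon^{1/4}$. In particular, the balanced diamonds with bridge $w$ and $\mathcal Q_1=\operatorname{MC}$ have at most $2^{30w^4}$ different ratios.*

*Proof.* Lemmas 7 and 8 give $8^\nu\le2^{29w^4}$ intervals of length $48w^6\varepsilon^{1/4}$. Divide each into $48w^6\le2^{w^4}$ parts. For the second claim, let $\varepsilon\to0$. ∎

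**Corollary 10.** *All but at most $\sqrt{n_0}$ of the integers $2\le n\le n_0$ satisfy*
$$w_{\mathcal Q}(n)>\big(\tfrac1{60}\log n_0\big)^{1/4}.$$
*Without exceptions, $w_{\mathcal Q}(n)=\Omega((\log\log n)^{1/4})$.*

*Proof.* The ratios $1+1/n$ are distinct, so the first claim follows from Theorem 9.

For the second, let $w=w_{\mathcal Q}(n)$. By Lemma 7, $1+1/n$ is a critical value of $P_w$. The critical values form a finite set, defined by
$$\exists x:\ |\nabla P_w(x)|^2+(P_w(x)-\tau)^2=0.$$
This formula has one block of $\nu$ quantified variables, degree $6$, and coefficients of $O(\log\nu)$ bits. Quantifier elimination [14, Theorem 14.16] replaces it with sign conditions on integer polynomials in $\tau$ whose coefficients have $2^{O(\nu)}$ bits.

Since the set is finite, $1+1/n$ is a root of a nonzero one of these polynomials. Then $n$ divides its leading coefficient, so $\log n\le2^{O(w^4)}$. ∎

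## IV. The gap between $\mathcal C_1$ and $\mathcal Q_1$

The protocols given in [1] for the $(2,3,3,2)$ diamond come from classical codes. We show that for large $n$ such codes need a much larger bridge than LOCC does.

### A. Classical codes

The argument here is the usual linear algebra behind Dehn's theorem.

**Theorem 11.** *If a permutation matrix $\mathbb C^n\otimes\mathbb C^{n+1}\to\mathbb C^{n+1}\otimes\mathbb C^n$ has operator Schmidt rank $k$, then $n\le(k+1)!$. Hence $w_{\mathcal C}(n)=\Omega(\log n/\log\log n)$.*

*Proof.* Fixing the input and the output of the first factor gives an $n\times(n+1)$ block of the matrix. Choose a basis $B_1,\dots,B_k$ for the span of these blocks from among the blocks. Each $B_i$ has row and column sums in $\{0,1\}$.

Consider the linear system in $\xi_1,\dots,\xi_k,\tau$ which says that $\sum_i\xi_iB_i$ has all column sums $1$ and all row sums $\tau$. The sum of all blocks, divided by $n$, gives a solution. Adding all entries shows that every solution has $\tau=(n+1)/n$. The coefficients are $0$ and $\pm1$, so Cramer's rule gives a solution with denominator at most $(k+1)!$.

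A classical code with $n(n+1)$ messages induces such a permutation. The inputs producing a given transcript form a product set, on which each output depends only on the input at the same node. So each transcript contributes one product operator, and $k\le w$. ∎

### B. A protocol with signs

We use two ideas from elsewhere. One is the two-level grouping of digits due to Paterson and Stockmeyer [15]. The other is that signs can lower the rank of a $0/1$ matrix to about its square root, as in the treatment of the inner product matrix by Lee, Wei and de Wolf [16].

Write $[x,y]$ for $\mathbb C^x\otimes\mathbb C^y$, viewed as a *rectangle* of width $x$ and height $y$. A *figure* $\xi=\sum_j[x_j,y_j]$ is a finite list of rectangles, where empty rectangles are dropped. We identify it with the subspace $\bigoplus_j\mathbb C^{x_j}\otimes\mathbb C^{y_j}$ of the ambient space $[\sum_jx_j,\sum_jy_j]$. We write $\xi[x,y]$ for $\sum_j[x_jx,y_jy]$.

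A *move* $\xi\to\xi'$ is a partial isometry between the ambient spaces with initial space $\xi$ and final space $\xi'$. Its *cost* is its operator Schmidt rank, which is subadditive under direct sums. We use two kinds of moves.

1. Cutting a figure into $k$ rectangles and reassembling them costs at most $k$.
2. Let $W$ be a partial isometry on a rectangle $\rho$. Suppose that $\ker W$ and $\ker W^\dagger$ are orthogonal sums of product subspaces, with shapes listed by $\xi$ and $\xi'$. Apply $W$, send $\ker W$ to $\xi$, and send $\xi'$ to $\ker W^\dagger$. This is a move $\rho+\xi'\to\rho+\xi$. It costs at most $\operatorname{Sch}(W)$ plus the number of rectangles in $\xi+\xi'$.

**Lemma 12.** *Let $m\ge1$ and $r=\lceil\sqrt{\log(m+1)}\rceil$. There is a move*
$$2[m,1]+\zeta\to2[1,m]+\zeta$$
*of cost $O(r)$, where $\zeta$ has $O(r)$ rectangles, total width $O(m)$, and all heights $O(m)$.*

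*Proof.* Call a figure *small* if it obeys these three bounds. For small figures, write $\xi\sim\xi'$ if there is a move $\xi+\zeta\to\xi'+\zeta$ of cost $O(r)$ with $\zeta$ small. Such relations can be reversed and added. A common summand can be cancelled by absorbing it into $\zeta$, so they can also be chained. We use these rules a bounded number of times, and all constants are absolute.

Put $K=2^r=O(m)$. Write
$$m=\sum_{i=0}^{r-1}\sum_{j=0}^{J}m_{ij}2^iK^j,\qquad m_{ij}\in\{0,1\},$$
where $K^J\le m<K^{J+1}$, so that $J<r$. Let $p_i=\sum_jm_{ij}K^j$ and $q_j=\sum_im_{ij}2^i$.

*Step 1: the powers of 2.* Define $x_r=0$ and $x_i=p_i+2x_{i+1}$. Then $x_0=m$ and $x_i\le m/2^i$. Three pieces turn $[x_i,2^i]$ into $[p_i,2^i]+[x_{i+1},2^{i+1}]$. Doing this for all $i<r$ in one move, and cancelling, gives
$$[m,1]\sim\sum_i[p_i,2^i].$$

*Step 2: regrouping.* On $(\bigoplus_j\mathbb C^{K^j})\otimes(\bigoplus_i\mathbb C^{2^i})$, take the projection onto the blocks with $m_{ij}=0$. It has operator Schmidt rank at most $r$. Its kernel can be grouped by $i$ or by $j$. A move of the second kind gives
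$$\sum_i[p_i,2^i]\sim\sum_j[K^j,q_j].$$

*Step 3: the powers of $K$.* Let $y_j=\lfloor m/K^j\rfloor$, so that $y_j=q_j+Ky_{j+1}$, and put $\Delta=\sum_{j<J}[K^j,y_{j+1}]$. For every $j$, join $[K^j,q_j]$ and $[K^j,Ky_{j+1}]$ into $[K^j,y_j]$. Together with the first two steps, this gives
$$[m,1]+\Delta[1,K]\sim[1,m]+\Delta[K,1].\tag4$$
The total width $X$ and the total height $Y$ of $\Delta$ are at most $2m/K$. This makes all the figures below small.

*Step 4: moving a factor $K$ in all rectangles of $\Delta$ at once.* Put $L=K-1$. Let $\mathcal H$ have as its basis the $K+L$ binary strings of length at most $r$.

On $\mathcal H\otimes\mathcal H$, let $V$ remove the last bit of the first string and append it to the second. The result is zero if the first string is empty or the second has length $r$. Let $\Theta$ project onto the pairs of total length less than $r$. Then $V$ commutes with $\Theta$, and $\operatorname{Sch}(V)\le2$, $\operatorname{Sch}(\Theta)\le r$. Define the partial isometries
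$$W_1=\Theta V+(I-\Theta),\qquad W_0=-(I-\Theta)V-\Theta .$$

The kernel of $W_1$ is spanned by the pairs whose first string is empty and whose second has length less than $r$. It has shape $[1,L]$. The kernel of $W_0$ is spanned by the pairs whose second string has length $r$. It has shape $[K+L,K]$. Exchanging the two strings gives the kernels of the adjoints.

The sign in $W_0$ is chosen so that $W_1-W_0=V+I$ has operator Schmidt rank at most $3$. Let $\pi$ project $[X,Y]$ onto $\Delta$. The complement has shape $\Delta'=\sum_{j<J}[K^j,Y-y_{j+1}]$. Grouping the factors by node, the partial isometry
$$W=\pi\otimes W_1+(I-\pi)\otimes W_0=I\otimes W_0+\pi\otimes(V+I)$$
has $\operatorname{Sch}(W)=O(r)$. It acts on a rectangle with sides at most $4m$.

Moves of the second kind for $W$ and for $I\otimes W_0$ give
$$\begin{aligned}\Delta[1,L]+\Delta'[K+L,K]&\sim\Delta[L,1]+\Delta'[K,K+L],\\(\Delta+\Delta')[K,K+L]&\sim(\Delta+\Delta')[K+L,K].\end{aligned}$$
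Add these relations and cancel the terms with $\Delta'$. Then cut
$$[K,K+L]\to[K,K]+[L,L]+[1,L],\qquad[K+L,K]\to[K,K]+[L,L]+[L,1].$$
Cancelling the terms with $[K,K]$ and $[L,L]$ leaves $2\Delta[1,L]\sim2\Delta[L,1]$. Adding $2\Delta[1,1]$ to both sides gives $2\Delta[1,K]\sim2\Delta[K,1]$. Two copies of (4) now yield $2[m,1]\sim2[1,m]$. ∎

The figure $\zeta$ acts as a catalyst. The network has room for it in the $n\times n$ square common to the input and the output.

**Theorem 13.** *$w_{\mathcal Q}(n)=O(\sqrt{\log n})$.*

*Proof.* Choose an absolute integer $C$ such that the rectangles of $\zeta$ in Lemma 12 fit side by side in a square of side $2Cm$. Write $n=2C^2m+m'$ with $0\le m'<2C^2$. We may assume $m\ge1$.

The input $[n,n+1]$ consists of a square $[n,n]$ and a strip $[n,1]$. The output consists of the same square and a strip $[1,n]$. Place $C^2$ disjoint copies of $\zeta$ in the square. Divide each strip into $2C^2$ pieces of length $m$ and $m'$ single cells.

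Placing figures in this way does not raise the cost of a move $Z$. Indeed, let $\phi$ be the sum of the embeddings of the first factors of the input rectangles, and let $\psi$ be the sum for the second factors. The placed rectangles are disjoint, so $\phi\otimes\psi$ is isometric on the input figure. Define $\phi',\psi'$ for the output. Then $(\phi'\otimes\psi')Z(\phi\otimes\psi)^\dagger$ is a partial isometry between the placed figures, of operator Schmidt rank at most $\operatorname{Sch}(Z)$.

Add $C^2$ placed copies of the move of Lemma 12, one product operator for each remaining cell of the strip, and the projection onto the unused part of the square. That projection is the identity of the square minus $O(r)$ product projections. The sum is a unitary of operator Schmidt rank $O(r)$, and Theorem 4 applies. ∎

We remark that this unitary is a signed permutation, and that it is optimal among permutations with phases up to a factor $O(\sqrt{\log\log n})$. If such a unitary has operator Schmidt rank $w$, then its entrywise squared modulus has operator Schmidt rank at most $w^2$. Theorem 11 gives $n\le(w^2+1)!$.

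## V. Other ratios and other networks

For most ratios, a fixed bridge loses a fixed fraction of the min-cut, however large the outer edges are.

**Theorem 14.** *Consider balanced diamonds with $\lambda\le2$ and a fixed bridge $w\ge3$, so that $\mathcal R_1=\operatorname{MC}$ by [3].*

1. *If $\lambda$ lies outside a finite union of intervals that depends only on $w$ and has total length at most $2^{-w^4}$, then $\mathcal Q_1<(1-2^{-124w^4})\operatorname{MC}$.*
2. *All these diamonds satisfy $\mathcal Q_1\ge(1-O(2^{-c_0w}))\operatorname{MC}$, for an absolute constant $c_0>0$.*

*Proof.* The first claim is Theorem 9 with $\varepsilon=2^{-124w^4}$.

For the second, write $\lambda=p/q$ in lowest terms. The outer dimensions are then $(qk,pl,pk,ql)$ for integers $k,l$. By [6, Theorem 1], the $q\times p$ rectangle can be tiled by at most $2+C_1\log q$ squares with integer sides, where $C_1$ is absolute. Translate each square to its place in the transposed tiling, and tensor with identities of dimensions $k$ and $l$. Theorem 4 gives $\mathcal Q_1=\operatorname{MC}$ whenever $w\ge2+C_1\log q$.

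Let $m=\lfloor2^{(w-2)/(2C_1)}\rfloor$. If $\min(a,d)\le m^2$, then $q\le m^2$ and we are done. Otherwise put $p'=\lfloor\lambda m\rfloor$, $k'=\lfloor a/m\rfloor$ and $l'=\lfloor d/m\rfloor$. The diamond $(mk',p'l',p'k',ml';w)$ is no larger on any edge, and it reaches its min-cut by the preceding paragraph. That min-cut is $p'mk'l'\ge(1-1/m)^3D$. ∎

Thus a bridge of $\Theta(\log\log(1/\varepsilon))$ ebits is necessary and sufficient to guarantee $\mathcal Q_1\ge(1-\varepsilon)\operatorname{MC}$ on all these diamonds, as $\varepsilon\to0$.

Theorem 9 also applies to any network with two nested minimum cuts. Merge the vertices before the first cut into $s$, those after the second into $t$, and those in between into two nodes. This cannot lower $\mathcal Q_1$. A direct edge $st$ of dimension $g$ can be routed through $n_1$. After ordering the two nodes, we obtain a balanced diamond $(ag,b,cg,d;w)$ with the original min-cut, so the theorem restricts $c/a$.

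Finally, multiplying every edge of $\mathcal N_{n,2}$ by $k$, as in [1] and [4], keeps the ratio and gives a bridge of dimension $2k$. By Theorem 13, every $k$ above a constant times $\sqrt{\log n}$ gives $\mathcal Q_1=\operatorname{MC}$. By Theorem 9, $k=\Omega((\log n)^{1/4})$ is necessary for almost all $n$. So no multiplier that depends only on the graph suffices, even for general LOCC protocols.

We have not determined the growth exponent of $w_{\mathcal Q}(n)$ in $\log n$, for which our bounds are $1/4$ and $1/2$. It also remains open whether a lower bound by a power of $\log n$ holds for every $n$.
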